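# Multi-Round Two-Way Communication with Adaptively Scheduled Data Acquisition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two nodes exchange messages in order to estimate functions of their data. Node 1 observes a memoryless source, while Node 2 must pay to acquire its side information. Ahmadi and Simeone found the rate-distortion-cost region for one round of communication and left open the case of several rounds. This paper gives a single-letter region for any fixed number of rounds, with a separate rate for every message. Node 2 may acquire the samples in any order and in any round, adapting to everything it has seen. Alphabets and distortion values are finite, and each sample is acquired once. Outside the region, the probability of meeting the distortion and cost targets decays exponentially. The exponent is determined within a factor of two in general. It is determined exactly when only one node has a distortion constraint, or when the constraints force Node 2's estimate to be a function of Node 1's source and estimate. A two-round example shows that freedom in the order of acquisition can lower the rate of the first message by an arbitrarily large factor.

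## I. Introduction

A terminal that answers queries by consulting a data base or a sensor need not fetch all its data at once. When the conversation lasts several rounds, it can first fetch the entries needed for its next reply and postpone the others until more instructions arrive. The forward link then controls both how and when each entry is measured.

This paper finds the optimal trade-off between rates, distortions and acquisition cost for such conversations. It also studies how quickly the probability of success vanishes when the rates are too small. The main difficulty is that the order of acquisition is random and depends on the data, whereas the usual converse for interactive source coding relies on a fixed order.

### A. Related Work

Permuter and Weissman [2] introduced the side information "vending machine", in which a decoder controls its observations through costly actions. For one-way communication, adapting the actions to earlier observations does not lower the rate [3]. Several decoders are treated in [4], and sources with in-block memory in [5]. The closest work is that of Ahmadi and Simeone [1]. They solve the case of one forward and one backward message, with samples acquired in their natural order, and propose the multi-round problem in their conclusions. Without actions, the multi-round region is due to Kaspi [6]; see also [7].

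The following strong converses all concern side information that is given in advance. Oohama [8] proved an exponential strong converse for Wyner–Ziv coding. Interactive problems with a fixed number of rounds are covered by [9], [10], and exact function computation with unrestricted interaction by [11]. Watanabe [12] found the exact exponent for Wyner–Ziv coding, which has one message, one estimate and no actions.

Several tools below are borrowed. Conditioning on success comes from [13], [9]. The form of the exponent, with Markov chains replaced by penalties and rates written as differences of mutual informations, follows [12]. So does the use of the Poisson matching method of Li and Anantharam [14]. The converse extends the sum identity of [15] to an adaptive order and a random stopping point. Chain rules along adaptive orders appear, for another purpose, in [16]. The buffer in the coding scheme is modeled on the chaining used in bits-back compression [17].

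### B. Contributions and Organization of the Paper

Sec. II defines the model. Sec. III gives the region for $K$ rounds, which for $K=1$ recovers [1, Proposition 1] with finite distortion values. Sec. IV shows that acquisition in the natural order, although optimal for $K=1$, is suboptimal for $K=2$. Sec. V proves an exponential strong converse and gives bounds on the exponent, with conditions under which the exponent is exact. Proofs are in the appendices.

*Notation:* Logarithms are binary, $H_2$ is the binary entropy function, and $[1,r]=\{1,\dots,\lfloor r\rfloor\}$. For an event $\mathcal E$ we write
$$H_{\mathcal E}(X|W)=\Pr(\mathcal E)\,H(X|W,\mathcal E),$$
and $I_{\mathcal E}$ is defined in the same way. The symbol $*$ denotes a blank.

## II. System Model

The alphabets $\mathcal X,\mathcal Y,\mathcal A,\hat{\mathcal X}_1,\hat{\mathcal X}_2$ are finite. Node 1 observes $X^n$, which is i.i.d. with pmf $p(x)$. Node 2 initially observes nothing. It *acquires* sample $i$ by choosing an action $A_i$, at cost $\Lambda(A_i)$. It then receives $Y_i\sim p(y|A_i,X_i)$, conditionally independent of the rest of the source and of the past. The cost $\Lambda$ and the distortion metrics $d_k(x,y,\hat x_k)$, $k=1,2$, take finite nonnegative values.

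**Definition 1.** A $K$-round code of length $n$ and nonnegative rates $\mathbf R=(R_1,R'_1,\dots,R_K,R'_K)$ operates as follows in round $j$.

1. Node 1 sends $M_j\in[1,2^{nR_j}]$, a function of $(X^n,N^{j-1})$.
2. Node 2 repeatedly chooses a sample not yet acquired and an action, and acquires that sample. Each choice, and the decision to stop, is a function of $M^j$ and of all observations so far. In round $K$ it continues until all samples are acquired.
3. Node 2 sends $N_j\in[1,2^{nR'_j}]$, a function of $M^j$ and of its observations.

After round $K$, Node 1 computes $\hat X_1^n$ from $(X^n,N^K)$, and Node 2 computes $\hat X_2^n$ from $M^K$ and its observations.

**Definition 2.** Let $\mathbf D=(D_1,D_2)$. The tuple $\mathbf R$ is achievable if, for every $\epsilon>0$ and all large $n$, some code satisfies
$$\frac1n\sum_{i=1}^n d_k(X_i,Y_i,\hat X_{ki})\le D_k+\epsilon\quad(k=1,2),\qquad \frac1n\sum_{i=1}^n\Lambda(A_i)\le\Gamma+\epsilon\tag{1}$$
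in expectation. The *rate-distortion-cost region* $\mathcal R_K(\mathbf D,\Gamma)$ is the closure of the set of achievable tuples.

*Remark 1.* The option of skipping a sample is modeled by an action with a constant output. A code is called *in-order* if it acquires the samples in the order $1,\dots,n$. The codes of [1] are the in-order codes with $K=1$.

## III. Rate-Distortion-Cost Region

The characterization uses a variable $S\in[1,K]$, the round in which a sample is acquired. The auxiliary $U_1$ is Node 1's initial description of that sample, decoded in round $S$. The auxiliaries $V_1,U_2,V_2,\dots,U_K,V_K$ represent the conversation about the sample, which starts only after its acquisition:
$$U_j=*\ \text{ for }2\le j\le S,\qquad V_j=*\ \text{ for }j<S.\tag{2}$$
Let $T_0=(S,A)$ and $T_j=(T_{j-1},U_j,V_j)$. Let $A^{(j)}=(S,A)$ if $S\le j$, and $A^{(j)}=*$ otherwise.

**Proposition 1.** *For the model of Sec. II and every $K\ge1$, the region $\mathcal R_K(\mathbf D,\Gamma)$ consists of the tuples that satisfy, for all $j\in[1,K]$,*
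$$R_j\ge c_j,\qquad \sum_{l=1}^j(R_l-c_l)\ge e_j,\qquad R'_j\ge b_j,\tag{3}$$
*where $c_1=0$ and*
$$\begin{aligned}c_j&=I(X;U_j|Y,T_{j-1})\quad(j\ge2),\\ e_j&=I(X;A^{(j)})+I_{S\le j}(X;U_1|Y,S,A),\\ b_j&=I(Y;V_j|X,T_{j-1},U_j),\end{aligned}\tag{4}$$
*for some pmf*
$$p(x)\,p(s,a,u_1|x)\,p(y|a,x)\prod_{j=2}^Kp(u_j|x,t_{j-1})\prod_{j=1}^Kp(v_j|y,t_{j-1},u_j)\tag{5}$$
*obeying (2), and some functions $\hat X_1=f_1(X,T_K)$ and $\hat X_2=f_2(Y,T_K)$ with*
$$\mathbb E[d_k(X,Y,\hat X_k)]\le D_k\quad(k=1,2),\qquad \mathbb E[\Lambda(A)]\le\Gamma.\tag{6}$$
*Each $U_j$ and $V_j$ needs at most $|\mathcal X||\mathcal Y|+2K+5$ values.*

The converse is proved in Appendix A and achievability in Appendix B. The forward link carries two kinds of bits. Those counted by $c_j$ continue the conversation about samples already acquired, and are sent in round $j$. Those counted by $e_j$ specify the schedule, actions and initial descriptions of the samples acquired by round $j$. They depend only on $X^n$, so they may be sent in any round up to $j$. This is why the middle constraint in (3) is cumulative.

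*Remark 2.* For $K=1$, conditions (3) read
$$R_1\ge I(X;A)+I(X;U_1|A,Y),\qquad R'_1\ge I(Y;V_1|A,X,U_1).$$
Node 2 gains nothing from $V_1$, since $V_1-(A,U_1,Y)-X$ is a Markov chain. Absorbing $A$ into $U_1$, and $U_1$ into $V_1$, gives the region of [1, Proposition 1]. Hence reordering the acquisitions does not help in a single round.

*Remark 3.* The indirect problem is also covered. Suppose that $(X_i,\Theta_i)$ are i.i.d., that $\Theta_i$ is unobserved, and that both the vending machine and the distortions depend on it. Since
$$p(x,\theta)p(y|a,x,\theta)=p(x)p(y|a,x)p(\theta|x,a,y),$$
the $\Theta_i$ can be drawn after the code has run. Proposition 1 then applies with $Y$ replaced by $(A,Y)$ and each $d_k$ averaged over $p(\theta|x,a,y)$.

If only the total rate in each direction matters, all acquisitions can take place in the first round.

**Corollary 1.** *The pairs $R_\to=\sum_jR_j$, $R_\leftarrow=\sum_jR'_j$ obtained from $\mathcal R_K(\mathbf D,\Gamma)$ are exactly those satisfying*
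$$R_\to\ge I(X;A)+I(X;T_K|A,Y),\qquad R_\leftarrow\ge I(Y;T_K|A,X)\tag{7}$$
*for some choice in Proposition 1 with $S=1$ almost surely.*

The proof is in Appendix D.

## IV. Example

Let $K=2$ and $X=(E,G)$. The flag $E\sim\mathrm{Bern}(q)$ marks an urgent request, and the independent address $G$ is uniform on $[1,m]$. Assume $m\ge2$ and $0<q<1-1/m$. The action is an address in $[1,m]$ and has no cost. If $A=G$, the machine returns a record $Y$, which is a fresh fair bit. Otherwise it returns an error symbol.

Node 2 wants every record, and Node 1 wants the urgent ones. Accordingly, both estimates are binary, and
$$d_1=1_{\{e=1,\ \hat x_1\ne y\}},\qquad d_2=1_{\{\hat x_2\ne y\}},\qquad D_1=D_2=0.$$
Set $R'_1=1$ and $R'_2=0$, so that urgent records must be returned in the first round.

Appendix C shows that $(R_1,1,R_2,0)$ lies in the region if and only if, for some $\gamma\in[q,1]$,
$$R_1\ge I_\gamma+\gamma\log m,\qquad R_1+R_2\ge I_\gamma+\log m,\tag{8}$$
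where $I_\gamma=H_2(q)-\gamma H_2(q/\gamma)$. Here $\gamma$ is the fraction of samples acquired in the first round, and $I_\gamma$ is the rate needed to describe a set of that size covering the urgent requests. The smallest first rate is
$$\min R_1=H_2(q)+q\log(m-1).\tag{9}$$

In-order codes instead require $R_1\ge\log m$, whatever the value of $R_2$. For $q=0.2$ and $m=16$, the two rates are about $1.50$ and $4$ bits. Their ratio is unbounded as $q\to0$.

## V. When the Rates Are Insufficient

### A. Probability of Success

Fix $K$ and $(\mathbf R,\mathbf D,\Gamma)$. Let $P_n(\epsilon)$ be the largest probability, over all codes, that the three inequalities (1) hold together. Define
$$\underline\theta=\lim_{\epsilon\downarrow0}\liminf_{n\to\infty}\frac1n\log\frac1{P_n(\epsilon)},$$
and define $\overline\theta$ in the same way with $\limsup$.

A *test pmf* $Q$ is any pmf of $(X,Y,T_K,\hat X_1,\hat X_2)$ on finite alphabets that obeys (2) and has $p(X)p(Y|A,X)>0$ almost surely. No Markov chain is imposed. For a test pmf, put $c_1=0$ and
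$$\begin{aligned}c_j&=I(X;U_j|T_{j-1})-I(Y;U_j|T_{j-1})\quad(j\ge2),\\ e_j&=I(X;A^{(j)})+I_{S\le j}(X;U_1|S,A)-I_{S\le j}(Y;U_1|S,A),\\ b_j&=I(Y;V_j|T_{j-1},U_j)-I(X;V_j|T_{j-1},U_j).\end{aligned}\tag{10}$$
These agree with (4) under (5). Departures from (5), and from local estimation, are measured by
$$\begin{aligned}\Delta_0={}&\mathbb E\log\frac{Q(X)\,Q(Y|X,T_0,U_1)}{p(X)\,p(Y|A,X)}+\sum_{j=2}^KI(U_j;Y|X,T_{j-1})+\sum_{j=1}^KI(V_j;X|Y,T_{j-1},U_j),\\ \Delta_1={}&I(\hat X_1;Y|X,T_K),\qquad \Delta_2=I(\hat X_2;X|Y,T_K).\end{aligned}\tag{11}$$

Let $\bar Q$ be the pmf (5), with its free factors taken from $Q$, multiplied by $Q(\hat x_1|x,t_K)Q(\hat x_2|y,t_K)$. Conditionals on null events are chosen to respect (2). None of the quantities in (6), (10) or (11) changes if the two estimates are made conditionally independent given $(X,Y,T_K)$. With that choice, the chain rule gives
$$D(Q\|\bar Q)=\Delta_0+\Delta_1+\Delta_2.$$

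Finally, define
$$F_-=\min\big[\Delta_0+\max\{\Delta_1,\Delta_2\}+\|\boldsymbol\delta\|_1\big],\qquad F_+=\min\big[\Delta_0+\Delta_1+\Delta_2+\|\boldsymbol\delta\|_1\big].\tag{12}$$
Both minima are over test pmfs satisfying (6) and vectors $\boldsymbol\delta\ge0$ such that $\mathbf R+\boldsymbol\delta$ satisfies (3), with the quantities (10). An empty minimum is $+\infty$. The cardinality bound of Proposition 1 applies here too.

### B. Strong Converse Exponent

**Proposition 2.** *For the model of Sec. II and every $K\ge1$, the following hold.*

*(i) For all $n$ and $\epsilon\ge0$,*
$$P_n(\epsilon)\le2^{-nF_-(\mathbf R,\mathbf D+\epsilon,\Gamma+\epsilon)}.\tag{13}$$

*(ii) At $(\mathbf R,\mathbf D,\Gamma)$,*
$$F_-\le\underline\theta\le\overline\theta\le F_+\le2F_-,\tag{14}$$
*and $F_->0$ if and only if $\mathbf R\notin\mathcal R_K(\mathbf D,\Gamma)$.*

*(iii) The exponent is $\underline\theta=\overline\theta=F_+$ in each of two cases:*

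- *(a) $D_k\ge\max d_k$ for $k=1$ or for $k=2$;*
- *(b) every pmf of $(X,Y,\hat X_1,\hat X_2)$ meeting both distortion constraints has $H(\hat X_2|X,\hat X_1)=0$.*

The proof is in Appendices A and B.

*Remark 4.* Case (a) includes the decoder-action problem of [2], as well as Wyner–Ziv coding, for which the result is Watanabe's [12]. Case (b) holds when both nodes compute the same function of $(X,Y)$ with zero Hamming distortion. It also holds when Node 2 recovers a function of $X$ with zero Hamming distortion, whatever Node 1 requires.

### C. Unlimited Interaction

The strong converse persists when $K$ grows with $n$. Message rates are still fixed in advance, as in Definition 1. Let $\mathcal S$ be the closure of the set of tuples $(R_\to,R_\leftarrow,D_1,D_2,\Gamma)$ that satisfy Corollary 1 for some $K$.

**Proposition 3.** *For every tuple outside $\mathcal S$ there are $\epsilon,\theta>0$ with the following property. For all $n$ and $K$, every code with total rates at most $(R_\to,R_\leftarrow)$ satisfies (1) with probability at most $2^{-n\theta}$.*

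The proof is in Appendix D.

## VI. Concluding Remarks

When each sample is acquired once, the multi-round problem proposed in [1] has a single-letter solution, even with a fully adaptive schedule. The schedule affects how rate can be distributed among the rounds, but it does not affect the optimal totals. The exact exponent remains undetermined for two general distortion constraints, where this paper gives only the factor-two bounds (14).

## Appendix A: Converse Proofs for Propositions 1 and 2

Fix a code. Let $\pi(t)$ be the index of the $t$-th sample acquired, and write $\tilde X_t,\tilde Y_t,\tilde A_t$ for $X_{\pi(t)},Y_{\pi(t)},A_{\pi(t)}$. The whole run is a function of $(X^n,\tilde Y^n)$, whose pmf is
$$P(x^n,\tilde y^n)=\prod_{t=1}^np(\tilde x_t)\,p(\tilde y_t|\tilde a_t,\tilde x_t).$$

**Lemma 1.** *Let $(X^n,\tilde Y^n)$ have any pmf $\tilde P$ with $D(\tilde P\|P)<\infty$. There are a test pmf $Q$ and a number $\delta_0\ge0$ such that:*

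1. *the law of $(X,Y,S,A,\hat X_1,\hat X_2)$ under $Q$ is that of a uniformly chosen sample under $\tilde P$;*
2. *for all $j$, we have $nb_j=H(N_j|X^n,N^{j-1})$, $c_j\le R_j$ and $\sum_{l\le j}(R_l-c_l)\ge e_j-\delta_0$;*
3. *$\Delta_0+\max\{\Delta_1,\Delta_2\}+\delta_0\le D(\tilde P\|P)/n$.*

*Proof.* All entropies are computed under $\tilde P$.

*1) Auxiliary variables.* Let $\tau_j$ be the number of samples acquired by the end of round $j$, with $\tau_0=0$. Let $Z_t$ list, by increasing index, the source symbols still unacquired after $t$ acquisitions. Thus $Z_0=X^n$ and $Z_n$ is empty.

Let $J$ be uniform on $[1,n]$ and independent of the run. Define $X,Y,S,A,\hat X_1,\hat X_2$ as the source symbol, observation, round, action and estimates of sample $\pi(J)$. Since $\pi$ is a permutation, property 1 holds. In particular,
$$\delta_0:=H(X)-H(X^n)/n\ge0.$$
Set
$$W=(J,\tilde Y^{J-1},Z_J),\qquad U_1=(W,M^S,N^{S-1}).$$
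Set $U_j=M_j$ for $j>S$ and $V_j=N_j$ for $j\ge S$, with blanks as in (2). This defines $Q$.

Node 2's rule is deterministic. Hence $(M^j,\tilde Y^{t-1})$ determines whether $\tau_j\ge t$ and, if so, the indices, rounds and actions of the first $t$ acquisitions. In particular, $U_1$ determines $(S,A)$. Moreover, on $\{S\le j\}$,
$$(T_{j-1},U_j)\equiv(W,M^j,N^{j-1}),\qquad T_j\equiv(W,M^j,N^j),$$
where $\equiv$ means that each side determines the other.

*2) A stopped sum identity.* For $0\le j\le K$ and any collection $C$ of messages containing $M^j$, we claim that
$$\Phi_j(C):=H(C,X^n)-H(C,\tilde Y^{\tau_j},Z_{\tau_j})=n\big[H_{S\le j}(X|C,W)-H_{S\le j}(Y|C,W)\big].\tag{15}$$
Put $\Xi_t=(C,\tilde Y^{t\wedge\tau_j},Z_{t\wedge\tau_j})$, where $\wedge$ denotes the minimum and a string includes its length. Each of $\Xi_{t-1}$ and $\Xi_t$ determines whether $\tau_j\ge t$. If $\tau_j<t$, they are equal. If $\tau_j\ge t$, then
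$$\Xi_{t-1}\equiv(C,\tilde Y^{t-1},Z_t,\tilde X_t),\qquad \Xi_t\equiv(C,\tilde Y^{t-1},Z_t,\tilde Y_t).$$
Therefore
$$H(\Xi_{t-1})-H(\Xi_t)=H_{\tau_j\ge t}(\tilde X_t|C,\tilde Y^{t-1},Z_t)-H_{\tau_j\ge t}(\tilde Y_t|C,\tilde Y^{t-1},Z_t).$$
Summing over $t$ proves (15).

*3) Individual rates.* Let $O_j=(M^j,\tilde Y^{\tau_j},Z_{\tau_j})$, so that $O_0=X^n$. The messages $N^j$ are functions of $(M^j,\tilde Y^{\tau_j})$, and $M^j$ is a function of $(X^n,N^{j-1})$. Blanks contribute nothing to (10). Taking differences in (15) thus gives
$$nb_j=\Phi_j(M^j,N^j)-\Phi_j(M^j,N^{j-1})=H(N_j|X^n,N^{j-1}),\tag{16}$$
$$nc_j=\Phi_{j-1}(M^{j-1},N^{j-1})-\Phi_{j-1}(M^j,N^{j-1})=H(M_j|O_{j-1})\le nR_j.\tag{17}$$
For $j=1$, the equalities in (17) read $0=0$.

*4) Cumulative rates.* Subtract (15) for $j-1$ from (15) for $j$, both with $C=(M^j,N^{j-1})$. Using (17), we obtain
$$H(O_{j-1})+nc_j-H(O_j)=n\big[H_{S=j}(X|U_1)-H_{S=j}(Y|U_1)\big].$$
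Summing over the rounds yields
$$\frac{H(O_j)}n=H(X)-\delta_0+\sum_{l\le j}c_l-H_{S\le j}(X|U_1)+H_{S\le j}(Y|U_1).\tag{18}$$

To bound $H(O_j)$ from above, define a reference pmf of $O_j$ as follows. Run Node 2 for $j$ rounds on independent uniform forward messages. Answer each acquisition made in round $s$ with action $a$ by a draw from $Q(y|s,a)$. Then draw the unacquired source symbols independently from $Q(x|S>j)$. Entropy is at most the cross-entropy with this pmf, so
$$\frac{H(O_j)}n\le\sum_{l\le j}R_l+H_{S\le j}(Y|S,A)+H_{S>j}(X).\tag{19}$$
Expanding (10) gives
$$e_j=H(X)-H_{S>j}(X)-H_{S\le j}(Y|S,A)-H_{S\le j}(X|U_1)+H_{S\le j}(Y|U_1).$$
Together with (18) and (19), this completes property 2.

*5) Divergence.* For any test pmf,
$$b_j=I(Y;V_j|X,T_{j-1},U_j)-I(X;V_j|Y,T_{j-1},U_j).$$
Expanding $H(Y|X,T_0,U_1)-H(Y|X,T_K)$ by the chain rule therefore turns (11) into
$$\Delta_0=-\mathbb E\log[p(X)p(Y|A,X)]-H(X)-H(Y|X,T_K)-\sum_jb_j.\tag{20}$$
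Let $\Pi=(M^K,N^K)$. By the chain rule and (16),
$$H(X^n,\tilde Y^n)=H(X^n)+n\sum_jb_j+H(\tilde Y^n|X^n,\Pi).$$
Also, $D(\tilde P\|P)=-n\mathbb E\log[p(X)p(Y|A,X)]-H(X^n,\tilde Y^n)$. Hence
$$\frac{D(\tilde P\|P)}n=\Delta_0+\delta_0+\xi,\qquad \xi:=H(Y|X,T_K)-\frac{H(\tilde Y^n|X^n,\Pi)}n.\tag{21}$$

Since $\hat X_1^n$ is a function of $(X^n,\Pi)$,
$$H(\tilde Y^n|X^n,\Pi)=\sum_tH(\tilde Y_t|X^n,\Pi,\tilde Y^{t-1})\le nH(Y|X,T_K,\hat X_1).$$
Thus $\xi\ge\Delta_1$. Next, (15) with $j=K$ and $C=\Pi$ shows that
$$\xi=H(X|Y,T_K)-H(X^n|\tilde Y^n,\Pi)/n.$$
The pair $(\tilde Y^n,\Pi)$ determines $\pi$ and $\hat X_2^n$, so
$$H(X^n|\tilde Y^n,\Pi)=\sum_tH(\tilde X_t|Z_t,\tilde Y^n,\Pi)\le nH(X|Y,T_K,\hat X_2).$$
Thus $\xi\ge\Delta_2$, and (21) gives property 3. ∎

**Lemma 2.** *Every test pmf can be replaced by one that satisfies the cardinality bound of Proposition 1. The replacement preserves the law of $(X,Y,S,A)$, both expected distortions, and all quantities in (10) and (11).*

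*Proof.* Process the auxiliaries in the order $U_1,V_1,\dots,U_K,V_K$. Fix one of them, and a value $h$ of $(S,A)$ and the preceding auxiliaries. Vary the probabilities of its values given $h$. Keep fixed the conditional law of the remaining variables given $h$ and each value.

Preserving $Q(x,y|h)$ imposes $|\mathcal X||\mathcal Y|$ linear equations, including normalization. Under these equations, the entropies in (10), (11) and (20) that are conditioned on shorter prefixes are constant, and the others are affine in the varied probabilities. It suffices to preserve the following $2K+5$ further affine functions:

- the $2K-1$ quantities $c_2,\dots,c_K,b_1,\dots,b_K$;
- the two distortions and $\Delta_0,\Delta_1,\Delta_2$;
- when the auxiliary is $U_1$, the quantity $H(X|U_1,h)-H(Y|U_1,h)$, which fixes every $e_j$.

A system of $r$ linear equations with a nonnegative solution has one with at most $r$ nonzero entries. Choose such a solution, and relabel the surviving values separately for each $h$. ∎

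By Lemma 2, the test pmfs in (12) can be restricted to a compact set on which all quantities are continuous. The minima are therefore attained when finite, and $F_\pm$ are lower semicontinuous in $(\mathbf R,\mathbf D,\Gamma)$.

*Converse for Proposition 1.* Suppose that $\mathbf R$ is achievable. Lemma 1 with $\tilde P=P$ gives $F_-(\mathbf R,\mathbf D+\epsilon,\Gamma+\epsilon)=0$ for every $\epsilon>0$. By lower semicontinuity, $F_-=0$ throughout $\mathcal R_K(\mathbf D,\Gamma)$.

If $F_-=0$, a minimizer has $\boldsymbol\delta=0$ and $\Delta_0=0$, so it satisfies (3) and (5). It also has $\Delta_1=\Delta_2=0$. Each estimate can then be replaced by the function of $(X,T_K)$ or $(Y,T_K)$ that minimizes its conditional expected distortion. Conversely, the conditions of Proposition 1 give $F_-=0$. Thus $F_-=0$ is equivalent to those conditions.

*Converse for Proposition 2.* Take a code attaining $P_n(\epsilon)>0$, and let $\tilde P$ be $P$ conditioned on (1). Then $D(\tilde P\|P)=-\log P_n(\epsilon)$. Lemma 1, with $\boldsymbol\delta=(\delta_0,0,\dots,0)$, proves (13). Lower semicontinuity gives $\underline\theta\ge F_-$. The inequality $F_+\le2F_-$ is immediate from (12).

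In case (a), the unconstrained estimate can be made constant, so $F_-=F_+$.

In case (b), let $\kappa(\epsilon)$ be the maximum of $H(\hat X_2|X,\hat X_1)$ over pmfs with distortions at most $\mathbf D+\epsilon$, or zero if there are none. By compactness, $\kappa(\epsilon)\to0$. Apply Lemma 1 to the code in which $\hat X_2^n$ is appended to the last message $N_K$. Now $T_K$ determines $\hat X_2$, so $\Delta_2=0$. Moreover,
$$nb_K\le nR'_K+H(\hat X_2^n|X^n,N^K)\le nR'_K+\sum_iH(\hat X_{2i}|X_i,\hat X_{1i})\le n[R'_K+\kappa(\epsilon)],$$
where the last step uses concavity of conditional entropy. Consequently,
$$F_+(\mathbf R,\mathbf D+\epsilon,\Gamma+\epsilon)\le-\tfrac1n\log P_n(\epsilon)+\kappa(\epsilon).$$
Taking limits gives $\underline\theta\ge F_+$.

## Appendix B: Achievability Proofs for Propositions 1 and 2

The basic step is a finite version of Poisson matching [14] that also carries a payload.

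A sender holds a pmf $\alpha$ on a finite set $\mathcal W$ and a payload $z\in\{0,1\}^k$. A receiver holds a pmf $\beta$ on $\mathcal W$. They share a table that assigns to each pair $(w,z)$ a unit exponential variable $\zeta(w,z)$ and a uniform label $h(w,z)\in\{0,1\}^\lambda$, all independent. The sender selects the $w$ minimizing $\zeta(w,z)/\alpha(w)$ and sends $h(w,z)$. Among the pairs with that label, the receiver outputs the one minimizing $\zeta(w',z')/\beta(w')$.

**Lemma 3.** *For any payload $z$ and any $w$ with $\alpha(w)\beta(w)>0$, the probability that the sender selects $w$ and the receiver outputs $(w,z)$ is at least*
$$\frac{\alpha(w)}{1+2^{k-\lambda}\alpha(w)/\beta(w)}.\tag{22}$$

*Proof.* Given the labels, the event requires $\zeta(w',z')>\chi(w',z')\zeta(w,z)$ for every other pair, where
$$\chi(w',z')=\max\Big\{1_{\{z'=z\}}\frac{\alpha(w')}{\alpha(w)},\ 1_{\{h(w',z')=h(w,z)\}}\frac{\beta(w')}{\beta(w)}\Big\}.$$
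Its conditional probability is $(1+\sum\chi)^{-1}$. Bounding each maximum by a sum gives
$$\mathbb E\Big[1+\sum\chi\Big]\le\frac1{\alpha(w)}+\frac{2^{k-\lambda}}{\beta(w)}.$$
Jensen's inequality proves (22). ∎

*1) Parameters.* Fix a test pmf $Q$ satisfying (6), with conditionally independent estimates, and nonnegative rates $\mathbf R$ satisfying (3). Put
$$g_j=I(X;A^{(j)}|A^{(j-1)}),\qquad r_j=I_{S=j}(X;U_1|S,A)-I_{S=j}(Y;U_1|S,A).$$
Then $e_j=\sum_{l\le j}(g_l+r_l)$. The number $r_j$ may be negative. In that case, decoding $U_1$ releases bits, which the scheme passes to later acquisitions through a buffer.

Fix $\eta,\epsilon>0$ and an integer $L\ge(\log|\mathcal X|+2\eta)/\eta$. Split the block into $L$ sub-blocks of length $\ell$, and let $\ell\to\infty$. We may assume $n=L\ell$, because fewer than $L$ leftover samples can be handled arbitrarily with vanishing effect on (1). Set
$$\mu_j=\lceil\ell(g_j+2\eta)\rceil,\qquad \nu_j=\lceil\ell(r_j+2\eta)\rceil,\qquad \lambda_j=\lceil n(R_j-c_j+6\eta)\rceil.$$

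*2) The code.* Each matching step has an independent table. Its pmfs $\alpha$ and $\beta$ are products, over the samples concerned, of the conditionals listed below. Node 2 keeps a buffer of bits, initially empty. Round $j$ has three stages.

**Stage 1.** Node 1 delivers a string $C_j$ of $\lambda_j$ bits, which Node 2 appends to its buffer. For $j=1$, take $M_1=C_1$. For $j\ge2$, the string is the payload of a step conveying the sequence $u_j$ on the whole block, with
$$\alpha=Q(u_j|x,t_{j-1}),\qquad\beta=Q(u_j|y,t_{j-1}).$$
The label is $M_j$ and has $\lambda_j+\lceil n(c_j+2\eta)\rceil$ bits.

**Stage 2.** Node 2 processes the sub-blocks in turn, performing two steps for each.

- (a) It removes the first $\mu_j$ bits of the buffer. They are the label of a step without payload that conveys $a^{(j)}$, with $\alpha=Q(a^{(j)}|x,a^{(j-1)})$ and $\beta=Q(a^{(j)}|a^{(j-1)})$. It then acquires the samples of this sub-block that have $s=j$, using the decoded actions.
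- (b) It uses the entire remaining buffer as the label of a step conveying $u_1$ on those samples, with $\alpha=Q(u_1|x,s,a)$ and $\beta=Q(u_1|y,s,a)$. The payload length is the label length minus $\nu_j$. The decoded payload becomes the new buffer.

**Stage 3.** Node 2 conveys $v_j$ on the whole block, without payload, with
$$\alpha=Q(v_j|y,t_{j-1},u_j),\qquad\beta=Q(v_j|x,t_{j-1},u_j).$$
The label is $N_j$ and has $\lceil n(R'_j+2\eta)\rceil$ bits.

By (2), Stages 1 and 3 use only the data of samples already acquired. After round $K$, the nodes draw their estimates from $Q(\hat x_1|x,t_K)$ and $Q(\hat x_2|y,t_K)$. If decoding fails, illegal instructions are ignored, and missing samples are acquired arbitrarily in round $K$.

*3) The code is well defined.* By (3), the buffer length at the end of round $j$ is
$$\sum_{l\le j}[\lambda_l-L(\mu_l+\nu_l)]\ge j(2n\eta-2L)\ge n\eta+1$$
for large $n$. The length just after Stage 1 is also at least $n\eta+1$. Each sub-block of a round changes the length by the same amount, so this bound holds between all sub-blocks. Since $\mu_j\le n\eta+1$, no length is negative.

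Node 1 can compute all the strings $C_j$ from $x^n$ before communicating. It first runs the sender side of all steps 2(a), which need no payload. It then starts from an all-zero final buffer and works backward:

- undoing a step 2(b) replaces its payload by the sender's label;
- undoing a step 2(a) prefixes its label;
- undoing Stage 1 splits off $C_j$.

For large $n$, every message rate exceeds the corresponding entry of $\mathbf R$ by at most $9\eta$.

*4) Probability of success.* Let $\mathcal T$ be the set of sequences $\omega$ of $n$ letters from the support of $Q$ with these properties:

- In every step, $\log(\alpha/\beta)$ exceeds its mean under $Q^n$ by at most $\ell\eta$ for a sub-block step, or by at most $n\eta$ for a whole-block step.
- The average distortions and cost exceed their means by at most $\epsilon/2$.
- $\log[Q^n(\omega)/\bar Q^n(\omega)]\le n[D(Q\|\bar Q)+\eta]$.

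The law of large numbers gives $Q^n(\mathcal T)\to1$. The means of $\log(\alpha/\beta)$ in Stages 1, 2(a), 2(b) and 3 are $nc_j$, $\ell g_j$, $\ell r_j$ and $nb_j$. Hence, on $\mathcal T$, every denominator in (22) is at most $1+2^{-\ell\eta}$.

Fix $\omega\in\mathcal T$, and give each step the arguments prescribed by $\omega$. Reveal the tables in this order: steps 2(a), then steps 2(b) in reverse time, then the rest. Each payload depends only on tables revealed earlier, so Lemma 3 applies conditionally at every step.

Suppose that every step selects and delivers its prescribed value, and that the source, the machine outputs and the estimates agree with $\omega$. By induction in time, the actual run then follows $\omega$. The factors $\alpha$, multiplied by the probabilities of these source, output and estimate values, give $\bar Q^n(\omega)$. There are at most $2K(L+1)$ steps, and different sequences $\omega$ give disjoint events. Therefore
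$$\Pr[\text{(1) holds}]\ge(1+2^{-\ell\eta})^{-2K(L+1)}\,\bar Q^n(\mathcal T).\tag{23}$$
Fixing the tables and the estimators' randomness at their best values gives a deterministic code with the same bound.

*5) Proposition 1.* Here $\bar Q=Q$, so the right side of (23) tends to one. Distortions and cost are bounded and $\epsilon$ is arbitrary, so the expected constraints are met too. Letting $\eta\to0$ shows that $\mathbf R\in\mathcal R_K(\mathbf D,\Gamma)$.

*6) Proposition 2.* If $F_+<\infty$, let $(Q,\boldsymbol\delta)$ attain it, and build the code for $\mathbf R+\boldsymbol\delta$. By (23) and the definition of $\mathcal T$, it succeeds with probability at least $2^{-n[D(Q\|\bar Q)+\eta+o(1)]}$.

Cut each message to the length permitted by $\mathbf R$. The removed tails contain $k\le n(\|\boldsymbol\delta\|_1+18K\eta)+2K$ bits in total. Some joint value of the tails accounts for at least a fraction $2^{-k}$ of the success probability. Let both nodes always assume that value. Whenever the assumption is correct, the shortened code runs exactly like the original.

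Letting $\eta\to0$ gives $\overline\theta\le F_+$. Together with Appendix A, this proves Propositions 1 and 2. ∎

## Appendix C: Proofs for the Example in Sec. IV

*1) The region.* Consider a choice in Proposition 1 that is feasible for $(R_1,1,R_2,0)$. The condition $D_2=0$ forces $A=G$, so $Y$ is a fair bit independent of $(X,S,A,U_1)$.

On $\{S=2\}$, both $V_1$ and $U_2$ are blank. Since $b_2=0$, the record $Y$ is independent of $(X,T_2)$ on this event. The condition $D_1=0$ therefore forces $\Pr(E=1,S=2)=0$. Put $\gamma=\Pr(S=1)\in[q,1]$.

By (3), $R_1\ge I(X;A^{(1)})$ and $R_1+R_2\ge I(X;A^{(2)})$. Average $p(s,a|x)$ over simultaneous permutations of the addresses $G$ and $A$. This preserves $\gamma$ and, by convexity, increases neither mutual information. After averaging, $G$ is independent of $(E,S)$ and $I(E;S)=I_\gamma$. The two mutual informations then equal the right sides of (8).

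For achievability, use this averaged pmf. Take $U_1,U_2,V_2$ constant and $V_1=Y$ on $\{S=1\}$. Then $b_1=\gamma\le1$ and $b_2=c_2=0$, and both distortions are zero.

The function $I_\gamma+\gamma\log m$ has the increasing derivative $\log[m(\gamma-q)/\gamma]$. Its minimum is at $\gamma=qm/(m-1)$, which gives (9).

*2) In-order codes.* Take in-order codes with $n\to\infty$, vanishing expected distortions, and rates tending to $(R_1,1,R_2,0)$. Apply Lemma 1 with $\tilde P=P$, and then Lemma 2. A subsequence of the resulting pmfs $Q_n$ converges to a feasible pmf $Q$. By part 1, $Q(E=1,S=2)=0$.

For an in-order code, the samples acquired in round 2 are those with $i>\tau_1$. Doob's $L^2$ maximal inequality gives
$$\big|Q_n(E=1,S=2)-qQ_n(S=2)\big|\le\frac1n\,\mathbb E\max_{0\le t\le n}\Big|\sum_{i>t}(E_i-q)\Big|\le\frac1{\sqrt n}.$$
Hence $Q(S=2)=0$. Thus $\gamma=1$ and $R_1\ge\log m$. ∎

## Appendix D: Proofs of Corollary 1 and Proposition 3

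For a test pmf, denote the right sides of (7) by $\rho_\to$ and $\rho_\leftarrow$. Put
$$v=I(S,U_1;Y|X,A)+\sum_{j=2}^KI(U_j;Y|X,T_{j-1})+\sum_{j=1}^KI(V_j;X|Y,T_{j-1},U_j).$$
Then $0\le v\le\Delta_0$. Apply the chain rule to (10), together with the identity
$$I(X;W|C)-I(Y;W|C)=I(X;W|Y,C)-I(Y;W|X,C).$$
This gives
$$e_K+\sum_jc_j=\rho_\to+I(Y;S|A)-v,\qquad \sum_jb_j=\rho_\leftarrow-v.\tag{24}$$

*Corollary 1.* Under (5) we have $v=0$, so (3) and (24) imply (7). Replacing $(S,U_1)$ by $(1,(S,U_1))$ preserves (2), (5), (6) and both right sides of (7).

When $S=1$, the rates $R_1=e_1$, $R_j=c_j$ for $j\ge2$, and $R'_j=b_j$ satisfy (3). By (24), their totals are $\rho_\to$ and $\rho_\leftarrow$. Lemma 2 restores the cardinality bound without changing these totals. ∎

*Proposition 3.* Suppose that some code succeeds with probability greater than $2^{-n\theta}$. By (13), there is a pair $(Q,\boldsymbol\delta)$, feasible for its rates and for $(\mathbf D+\epsilon,\Gamma+\epsilon)$, with
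$$\Delta_0+\|\boldsymbol\delta\|_1<\theta,\qquad D(Q\|\bar Q)<2\theta.$$
By (24), under $Q$ we have $\rho_\to\le R_\to+\theta$ and $\rho_\leftarrow\le R_\leftarrow+\theta$. By Pinsker's inequality, $Q$ and $\bar Q$ are within total variation distance $\sqrt{\theta\ln2}$.

We use the following bound from [18]. If two pmfs of $(X,W)$ are within total variation distance $u\le1-1/|\mathcal X|$, their values of $H(X|W)$ differ by at most $u\log(|\mathcal X|-1)+H_2(u)$, whatever the finite alphabet of $W$.

Each of $\rho_\to$ and $\rho_\leftarrow$ is a signed sum of at most four conditional entropies of $X$ or $Y$. Passing from $Q$ to $\bar Q$ therefore changes them, the distortions and the cost by amounts that vanish with $\theta$, uniformly in $n$ and $K$. The pmf $\bar Q$ has the form (5), and its estimates can be made deterministic as in Appendix A. By the proof of Corollary 1, its tuple belongs to $\mathcal S$.

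The set $\mathcal S$ is closed, and it is preserved by increasing any coordinate. If such codes existed for arbitrarily small $\epsilon$ and $\theta$, the given tuple would therefore lie in $\mathcal S$, a contradiction. ∎
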